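# A SHORT PROOF OF FILL'S THEOREM ON INTERRUPTIBLE PERFECT SAMPLING

Claude

*Autonomous unpublished manuscript*

Consider an ergodic Markov chain on a finite partially ordered set with a least and a greatest element, and suppose that its time reversal is stochastically monotone. Fill (1998) gave an algorithm whose output has exactly the stationary distribution and is independent of the number of transitions used. The expectation of that number is at most a constant times the separation threshold.

We prove this theorem under the same hypotheses. Correctness follows from a single induction on the length of a run, with no rejection-sampling argument, auxiliary process or conditioning on endpoints. The time bound is then a geometric series, and it requires only the separation from the least element. When the reversed chain has a monotone transition rule, we also recover Fill's minimal strong stationary time and set-valued dual, without the general theory of duality.

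*AMS subject classifications.* Primary 60J10; secondary 68U20, 60G40.

*Key words and phrases.* Perfect simulation, Fill's algorithm, monotone chain, upward kernel, separation, strong stationary time.

## 1. Overview.

Coupling from the past, due to Propp and Wilson [12], samples exactly from the stationary distribution of a Markov chain, but discarding its long runs can bias the result. Fill [5] devised an algorithm without this defect. His main result is that the algorithm is exact, interruptible and fast ([5], Section 7.3 and Theorem 8.1). We state it as Theorem 2.1 in Section 2, where we also describe the earlier proofs.

The algorithm runs one trajectory forward from the least state and then a second one backward from the greatest state. Our idea is to let the second trajectory start at any state above the endpoint of the first, and to compute a joint probability instead of a conditional one. This joint probability has a product form, which can be checked one step at a time. Section 3 does so, and Section 4 bounds the running time. Apart from the convergence theorem for finite ergodic chains, the proof quotes nothing.

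Section 5, which is not needed for the main theorem, derives Theorems 9.2 and 9.4 of [5] under their additional hypothesis of a monotone transition rule. Section 6 compares our proof with its predecessors. A reader who knows the algorithm can go straight to Lemma 3.1.

*Notation.* We write $\Pr$ for probability, use boldface for transition matrices, and write $\lg$ for the logarithm to base 2. Both trajectories are indexed by forward time, so our $Y_s$ is the $\tilde{\mathbf Y}_{t-s}$ of [5].

## 2. Fill's algorithm.

**2.1. *Background.*** Let $\mathscr S$ be a finite partially ordered set with least element $\hat0$ and greatest element $\hat1$. Let $\mathbf P$ be an irreducible, aperiodic transition matrix on $\mathscr S$ with stationary distribution $\pi$. Its time reversal $\tilde{\mathbf P}$ is defined by

$$\pi(x')\,\mathbf P(x',x)=\pi(x)\,\tilde{\mathbf P}(x,x'), \tag{2.1}$$

and the same relation then holds between $\mathbf P^t$ and $\tilde{\mathbf P}^t$.

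For each pair $x\le y$, the algorithm is supplied with an *upward kernel*. This is a transition matrix $\mathbf K_{x,y}$ such that

$$\mathbf K_{x,y}(x',y')=0\quad\text{unless } x'\le y', \tag{2.2}$$

$$\sum_{x'}\tilde{\mathbf P}(x,x')\,\mathbf K_{x,y}(x',y')=\tilde{\mathbf P}(y,y')\quad\text{for all } y'. \tag{2.3}$$

Such kernels exist exactly when $\tilde{\mathbf P}$ is stochastically monotone [9]. We use only (2.2) and (2.3).

The *separation* at time $t$ from the initial state $x$ is

$$\operatorname{sep}_x(t):=1-\min_z\frac{\mathbf P^t(x,z)}{\pi(z)}.$$

Put $\operatorname{sep}(t):=\max_x\operatorname{sep}_x(t)$, and let

$$\tau_{\hat0}:=\min\{t\ge1:\operatorname{sep}_{\hat0}(t)\le e^{-1}\},\qquad \tau_1^{(1)}:=\min\{t\ge1:\operatorname{sep}(t)\le e^{-1}\}.$$

The second quantity is the *separation threshold* used in [5]. Clearly $\tau_{\hat0}\le\tau_1^{(1)}$.

**2.2. *The algorithm and the theorem.*** The *routine of length $t$* has two phases.

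1. Run the $\mathbf P$-chain from $X_0=\hat0$, obtaining $X_1,\dots,X_t$.
2. Set $Y_t=\hat1$. For $s=t,\dots,1$ in turn, draw $Y_{s-1}$ from $\mathbf K_{X_s,Y_s}(X_{s-1},\cdot)$.

By (2.2) we have $X_s\le Y_s$ throughout, so the second phase is well defined. If $Y_0=\hat0$, the routine outputs $X_t$. Otherwise it fails.

The *algorithm* performs independent routines of lengths $1,2,4,\dots$ until one gives an output, which we call $Z$. Let $I$ be the number of routines performed. The algorithm makes $F=2^I-1$ transitions from $\mathbf P$, and equally many from the upward kernels.

**THEOREM 2.1.** *In the setting of Section 2.1:*

(a) *For $t\ge0$ and $z\in\mathscr S$, the routine of length $t$ outputs $z$ with probability $p_t\,\pi(z)$, where*

$$p_t:=\frac{\tilde{\mathbf P}^t(\hat1,\hat0)}{\pi(\hat0)}=\frac{\mathbf P^t(\hat0,\hat1)}{\pi(\hat1)}.$$

*Moreover $p_t=1-\operatorname{sep}_{\hat0}(t)$, and $p_t$ is nondecreasing with limit $1$.*

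(b) *The algorithm terminates almost surely. Its output $Z$ has distribution $\pi$ and is independent of $I$, and hence of $F$.*

(c) $EF<10\,\tau_{\hat0}\le10\,\tau_1^{(1)}$.

The independence in (b) is what *interruptible* means: a limit on the number of transitions does not bias the runs that finish. The theorem is Fill's, except that his time bound is stated only in terms of the worst initial state.

**2.3. *Earlier proofs.*** Two arguments are in use. The first, from [5], treats the routine as rejection sampling with proposal $\mathbf P^t(\hat0,\cdot)$. It finds the conditional acceptance probability by viewing the reversed first phase as a bridge of an auxiliary pair of $\tilde{\mathbf P}$-chains. Later accounts based on rejection sampling include [2] and the proof of Theorem 2.3 in [4].

The second, and the simplest we know, is due to Fill, Machida, Murdoch and Rosenthal [8]. Imagine a stationary $\tilde{\mathbf P}$-chain driven by independent random maps. Its initial state is independent of the maps, so it still has law $\pi$ given that the maps coalesce to a prescribed state. One then checks that the algorithm simulates this imagined system conditionally on its final state.

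In that short form, the argument covers Fill's algorithm when the upward kernels come from a random increasing map. A stochastically monotone matrix need not admit such a map [7]. Accordingly, general upward kernels are treated in [8] by a separate application of a framework involving two probability spaces; see also [10].

## 3. Proof of correctness.

For $x\le y$, let $a_t(x,y)$ be the probability that the first phase ends at $X_t=x$ and that the second phase, begun at $y$ in place of $\hat1$, ends at $\hat0$. Explicitly,

$$a_t(x,y)=\sum\ \prod_{s=1}^t\mathbf P(x_{s-1},x_s)\,\mathbf K_{x_s,y_s}(x_{s-1},y_{s-1}), \tag{3.1}$$

where the sum is over all sequences of pairs $x_s\le y_s$ with $(x_0,y_0)=(\hat0,\hat0)$ and $(x_t,y_t)=(x,y)$.

**LEMMA 3.1.** *For all $t\ge0$ and $x\le y$,*

$$\pi(\hat0)\,a_t(x,y)=\pi(x)\,\tilde{\mathbf P}^t(y,\hat0).$$

PROOF. For $t=0$ both sides vanish unless $y=\hat0$. In that case $x=\hat0$ as well, and both sides equal $\pi(\hat0)$.

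For $t\ge1$, split off the factor $s=t$ in (3.1) and apply the induction hypothesis to $a_{t-1}(x',y')$:

$$\begin{aligned}
\pi(\hat0)\,a_t(x,y)&=\sum_{x'\le y'}\pi(x')\,\mathbf P(x',x)\,\mathbf K_{x,y}(x',y')\,\tilde{\mathbf P}^{t-1}(y',\hat0)\\
&=\pi(x)\sum_{x',\,y'}\tilde{\mathbf P}(x,x')\,\mathbf K_{x,y}(x',y')\,\tilde{\mathbf P}^{t-1}(y',\hat0)&&\text{by (2.1), (2.2)}\\
&=\pi(x)\sum_{y'}\tilde{\mathbf P}(y,y')\,\tilde{\mathbf P}^{t-1}(y',\hat0)=\pi(x)\,\tilde{\mathbf P}^t(y,\hat0)&&\text{by (2.3).}\qquad\square
\end{aligned}$$

PROOF OF THEOREM 2.1(a). The routine outputs $z$ with probability $a_t(z,\hat1)$, which is $p_t\pi(z)$ by the lemma.

It can output $z$ only if $X_t=z$, so $\mathbf P^t(\hat0,\cdot)\ge p_t\,\pi$. Equality holds at $\hat1$, and therefore $p_t=1-\operatorname{sep}_{\hat0}(t)$. Multiplying the same inequality on the right by $\mathbf P$ and evaluating at $\hat1$ gives $p_{t+1}\ge p_t$. Finally, $p_t\to1$ by ergodicity. $\square$

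PROOF OF THEOREM 2.1(b). We have $\Pr(I>i)\le1-p_{2^{i-1}}\to0$, so the algorithm terminates. Since the routines are independent,

$$\Pr(I=i,\ Z=z)=\Pr(I\ge i)\,p_{2^{i-1}}\,\pi(z)=\Pr(I=i)\,\pi(z).\qquad\square$$

## 4. Performance of the algorithm.

Once the length has reached $\tau_{\hat0}$, each routine fails with probability at most $1/e$, while the next one costs only twice as much. Since $2<e$, this is enough.

PROOF OF THEOREM 2.1(c). Let $m:=\lceil\lg\tau_{\hat0}\rceil$, so that $\tau_{\hat0}\le2^m<2\tau_{\hat0}$. By (a), every routine of length at least $2^m$ fails with probability at most $e^{-1}$. Thus

$$\Pr(I>m+k)\le e^{-k},\qquad k\ge0. \tag{4.1}$$

The routine of length $2^h$ is performed exactly when $I>h$. Hence

$$EF=\sum_{h\ge0}2^h\Pr(I>h)<2^m+2^m\sum_{k\ge0}(2/e)^k<5\cdot2^m<10\,\tau_{\hat0}.\qquad\square$$

This completes the proof of the main theorem. The next two remarks recover the supplementary estimates of [5], essentially by the arguments given there.

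REMARK 4.1. Proposition 8.2 of [5] is stated in terms of $\tilde\tau:=\min\{t\ge1:\operatorname{sep}(t)\le1/2\}$ and $\tilde h:=\lceil\lg\tilde\tau\rceil$. Let $\boldsymbol\Pi$ be the matrix with every row equal to $\pi$. Then $\mathbf P^{\tilde\tau}=\frac12(\boldsymbol\Pi+\mathbf R)$, where $\mathbf R$ is a transition matrix with $\pi\mathbf R=\pi$. Consequently

$$\mathbf P^{k\tilde\tau}=(1-2^{-k})\boldsymbol\Pi+2^{-k}\mathbf R^k.$$

By (a), the routine of length $2^{\tilde h+g}$ therefore fails with probability at most $2^{-2^g}$. Multiplying over $0\le g<h$ gives

$$\Pr(F>2^{\tilde h+h}-1)=\Pr(I>\tilde h+h)\le2^{-(2^h-1)},\qquad h\ge0.$$

It follows that $EF<2^{\tilde h}\bigl(1+\sum_{h\ge0}2^{h+1-2^h}\bigr)<4\cdot2^{\tilde h}<8\tilde\tau$. These are the two assertions of that proposition.

REMARK 4.2. Theorem 10.2 of [5] concerns a low-memory implementation for random site updating of an attractive spin system on $n$ sites. It assumes constant-time transitions and a seeded generator whose output is treated as random.

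That implementation carries out the second phase over a time interval by recomputing $X$ at the midpoint and then treating the later and earlier halves recursively. For length $2^h$ the recursion has $h+1$ levels, so it uses time $O((h+1)2^h)$ and space $O((h+1)n)$. Summing against (4.1) gives expected time $O(\tau_{\hat0}\lg(2\tau_{\hat0}))$ and expected space $O(n\lg(2\tau_{\hat0}))$, which imply the bounds of that theorem.

## 5. The algorithm and strong stationary times.

In this section only, we assume as in Section 9 of [5] that $\tilde{\mathbf P}$ has a *monotone transition rule*. That is, there is a random order-preserving map $\varphi:\mathscr S\to\mathscr S$ such that $\varphi(x)$ has law $\tilde{\mathbf P}(x,\cdot)$ for each $x$.

**5.1. *A minimal strong stationary time.*** Run the $\mathbf P$-chain $X$ from $\hat0$ indefinitely. On observing $(X_{s-1},X_s)=(x',x)$, use fresh randomness to draw a map $\varphi_s$ from the law of $\varphi$ given $\varphi(x)=x'$. Following [5], set

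$$X_0^*:=\{\hat0\},\qquad X_s^*:=\varphi_s^{-1}(X_{s-1}^*),\qquad T:=\inf\{s\ge0:X_s^*=\mathscr S\}.$$

By induction, $X_s^*$ is an order ideal (a down-set) containing $X_s$. Once it equals $\mathscr S$, it stays there.

A *strong stationary time* is an almost surely finite randomized stopping time $T'$ such that $X_{T'}$ has law $\pi$ and is independent of $T'$. It is *minimal* if it is stochastically smallest among such times.

**THEOREM 5.1** ([5], Theorem 9.2). *If $\tilde{\mathbf P}$ has a monotone transition rule, then $T$ is a minimal strong stationary time for the chain started at $\hat0$.*

PROOF. Put $\mathbf K_{x,y}(x',y'):=\Pr(\varphi(y)=y'\mid\varphi(x)=x')$, using unit mass at $x'$ for any row with $\tilde{\mathbf P}(x,x')=0$. These kernels satisfy (2.2) and (2.3), and the recursion $Y_t=\hat1$, $Y_{s-1}=\varphi_s(Y_s)$ is a second phase for them.

Since $X_t^*$ is an order ideal,

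$$\{T\le t\}=\{\hat1\in X_t^*\}=\{Y_0=\hat0\}.$$

So Theorem 2.1(a) gives $\Pr(T\le t,\,X_t=z)=p_t\pi(z)$. Applying this at time $t-1$ and taking one more step of the chain gives $\Pr(T\le t-1,\,X_t=z)=p_{t-1}\pi(z)$. Subtracting, with $p_{-1}:=0$, we get

$$\Pr(T=t,\ X_T=z)=(p_t-p_{t-1})\,\pi(z).$$

As $p_t\to1$, this shows that $T$ is a strong stationary time.

Minimality is the usual separation bound [1]. For any strong stationary time $T'$, the chain remains stationary after $T'$, so

$$\Pr(T'\le t)\,\pi(\hat1)=\Pr(T'\le t,\ X_t=\hat1)\le\mathbf P^t(\hat0,\hat1)=\Pr(T\le t)\,\pi(\hat1).\qquad\square$$

**5.2. *The set-valued dual.*** For nonempty order ideals $A$ and $B$, put

$$q(A,B):=\Pr(\varphi^{-1}(A)=B),\qquad\mathbf P^*(A,B):=\frac{\pi(B)}{\pi(A)}\,q(A,B).$$

The rows of $\mathbf P^*$ sum to one, because $\sum_B\pi(B)q(A,B)=\sum_x\pi(x)\Pr(\varphi(x)\in A)=\pi(A)$.

**THEOREM 5.2** ([5], Theorem 9.4). *If $\tilde{\mathbf P}$ has a monotone transition rule, then $X^*$ is a Markov chain with transition matrix $\mathbf P^*$. Given $X_0^*,\dots,X_t^*$, the law of $X_t$ is $\pi$ conditioned on $X_t^*$.*

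Together with the minimality of $T$, this says that $X^*$ is a *sharp set-valued strong stationary dual* in the terminology of [3].

PROOF. Fix nonempty order ideals $A_0=\{\hat0\},A_1,A_2,\dots$, and let $c_t:=\pi(\hat0)^{-1}\prod_{s=1}^tq(A_{s-1},A_s)$. We claim that

$$\Pr(X_s^*=A_s\text{ for all }s\le t,\ X_t=x)=c_t\,\pi(x)\,\mathbf 1\{x\in A_t\}. \tag{5.1}$$

This is clear for $t=0$. If it holds for $t-1$, then the left side equals

$$\begin{aligned}
&c_{t-1}\sum_{x'\in A_{t-1}}\pi(x')\,\mathbf P(x',x)\,\Pr\bigl(\varphi^{-1}(A_{t-1})=A_t\bigm|\varphi(x)=x'\bigr)\\
&\qquad=c_{t-1}\,\pi(x)\,\Pr\bigl(\varphi(x)\in A_{t-1},\ \varphi^{-1}(A_{t-1})=A_t\bigr)\\
&\qquad=c_t\,\pi(x)\,\mathbf 1\{x\in A_t\}.
\end{aligned}$$

Here terms with $\mathbf P(x',x)=0$ are omitted, and the first equality uses (2.1).

Summing (5.1) over $x$ shows that the path $(A_0,\dots,A_t)$ has probability $c_t\pi(A_t)=\prod_{s=1}^t\mathbf P^*(A_{s-1},A_s)$. This is the first assertion. Dividing (5.1) by that probability, when it is positive, gives the second. $\square$

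## 6. Comparison of proofs.

The earlier correctness proofs are not long, so we specify which of their steps have been removed.

*Correctness.* For general upward kernels, each argument of Section 2.3 has three tasks:

1. Construct an auxiliary coupled pair of $\tilde{\mathbf P}$-trajectories.
2. Show that the upper trajectory is by itself a $\tilde{\mathbf P}$-chain, independent of where the lower one starts.
3. Show that the routine has the law of this pair under a conditioning.

The rejection-sampling version also bounds a likelihood ratio, using the monotonicity of $\tilde{\mathbf P}^t$.

The second task is left to the reader in the proof of Lemma 7.4 in [5]. Written out, it is an induction using (2.3), about as long as the proof of Lemma 3.1. By putting (2.1) inside that induction, we obtain the law of the output directly, and the other tasks disappear. The likelihood-ratio bound becomes a consequence of correctness.

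*Running time.* The proof in [5] uses submultiplicativity of separation and a doubly exponential series. Ours uses $p_{t+1}\ge p_t$ and a geometric series. This is also why we need no maximum over initial states.

*Strong stationary times.* In [5], Theorem 9.2 is deduced from Theorem 9.4, which rests on an intertwining relation, a bivariate chain and an extension of results in [3]. Here the first follows from the main theorem by a subtraction, and the second is proved directly.

*Provenance.* At $y=\hat1$, Lemma 3.1 is equivalent to Lemma 7.4 of [5] after division by $\mathbf P^t(\hat0,x)$. Our contribution is its formulation as an induction on the routine itself, which we have not seen elsewhere. Carrying a truncated stationary distribution forward one step at a time is the basic device of Diaconis and Fill [3], and a similar invariant underlies the randomness recycler [6]. Miclo [11] constructs set-valued duals directly from random maps, and we claim no new idea in Section 5.2.

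*Generality.* Like [5], we treat finite state spaces. The longer developments in [8] and [10] also cover continuous state spaces, which we have not considered.

## REFERENCES

[1] ALDOUS, D. and DIACONIS, P. (1987). Strong uniform times and finite random walks. *Adv. in Appl. Math.* **8** 69–97.

[2] CASELLA, G., LAVINE, M. and ROBERT, C. P. (2001). Explaining the perfect sampler. *Amer. Statist.* **55** 299–305.

[3] DIACONIS, P. and FILL, J. A. (1990). Strong stationary times via a new form of duality. *Ann. Probab.* **18** 1483–1522.

[4] DOBROW, R. P. and FILL, J. A. (2003). Speeding up the FMMR perfect sampling algorithm: a case study revisited. *Random Structures Algorithms* **23** 434–452. arXiv:math/0205164.

[5] FILL, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.* **8** 131–162.

[6] FILL, J. A. and HUBER, M. L. (2000). The randomness recycler: a new technique for perfect sampling. In *Proceedings of the 41st Annual Symposium on Foundations of Computer Science*. arXiv:math/0009242.

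[7] FILL, J. A. and MACHIDA, M. (2001). Stochastic monotonicity and realizable monotonicity. *Ann. Probab.* **29** 938–978.

[8] FILL, J. A., MACHIDA, M., MURDOCH, D. J. and ROSENTHAL, J. S. (2000). Extension of Fill's perfect rejection sampling algorithm to general chains. *Random Structures Algorithms* **17** 290–316. arXiv:math/0105252.

[9] KAMAE, T., KRENGEL, U. and O'BRIEN, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Ann. Probab.* **5** 899–912.

[10] MACHIDA, M. (2002). Fill's algorithm for absolutely continuous stochastically monotone kernels. *Electron. Commun. Probab.* **7** 141–155.

[11] MICLO, L. (2020). On the construction of measure-valued dual processes. *Electron. J. Probab.* **25** 1–64. doi:10.1214/20-EJP419. Also circulated as "On the construction of set-valued dual processes."

[12] PROPP, J. G. and WILSON, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* **9** 223–252.
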